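# One ε Is Enough: The Composition Curve Determines the Privacy Loss Distribution of a Finite Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy accountant turns the privacy loss distribution (PLD) of a mechanism into the values $\delta_k(\varepsilon)$ of its $k$-fold compositions. We ask whether this map is injective when $\varepsilon$ is held fixed. For mechanisms with finitely many outputs it is, under a condition that equal supports make unnecessary. The values $\delta_k(\varepsilon)$ at a single $\varepsilon>0$, for all large $k$, determine the PLD. At $\varepsilon=0$ they determine it up to exchanging the two data sets. In particular, the total variation distances between the powers of two finite distributions with equal supports determine the testing problem up to that exchange. We assume nothing about the arithmetic of the losses, and treat incommensurable losses by reducing the composition formula modulo primes. An example shows that the finiteness assumption cannot be dropped.

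## 1 Introduction

The PLD formalism (Sommer et al., 2019) expresses the tight differential privacy (DP) guarantee of a composition through a convolution. Koskela et al. (2021) used it to build a Fourier accountant for discrete-valued mechanisms. Their first experiment fixes $\varepsilon=1$ and compares two accounting methods as the number $k$ of compositions grows. We call $k\mapsto\delta_k(\varepsilon)$ the *composition curve*. How much of the mechanism does this curve retain? Could two discrete mechanisms agree at $\varepsilon=1$ for every $k$ and disagree at $\varepsilon=2$?

Known uniqueness results use more data, or different data. The values $\delta_1(\varepsilon)$ for all real $\varepsilon$ determine the PLD (see Zhu et al., 2022). For equal supports, so do the values $\delta_k(\varepsilon)$ for all $k$ and all $\varepsilon\ge0$. This follows from the theorem of Kwaśnicki (2020), conjectured by Chaumont and Doney (2020), that a random walk is determined by its trace on a half-line. At a single $\varepsilon$, the classical result is that the decay rate of $1-\delta_k(\varepsilon)$ gives one number, the Chernoff information (Chernoff, 1952).

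The closest inverse problem we know concerns return probabilities of walks on $\mathbb Z$ (Zhou, 2015; Larsen, 2024). Larsen combines Laplace's method with Galois theory to show that they determine most finitely supported unbiased walks. We use the same combination for PLDs on a grid. However, most discrete mechanisms, including the binomial mechanism, have incommensurable losses and need a different method.

Sections 2 and 3 give the definitions and the main theorem. Section 4 treats PLDs on a grid, Section 5 treats the others, and Section 6 gives examples. Proofs are in the appendices.

**Our Contribution.**

- We prove that the composition curve at one $\varepsilon$ determines a regular finite PLD, with no genericity or commensurability assumption.
- We show that two inequivalent regular finite PLDs on grids can agree at only finitely many $k$.
- We give a method that uses congruences to pass from equalities at one threshold to linear relations at every threshold.

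## 2 Differential Privacy

Fix a mechanism $\mathcal M$ and neighbouring data sets $X,Y$. Let $P$ and $Q$ be the distributions of $\mathcal M(X)$ and $\mathcal M(Y)$. Throughout, $\varepsilon\ge0$ is fixed and $\alpha=e^\varepsilon$. The least $\delta$ such that $P^{\otimes k}(E)\le\alpha Q^{\otimes k}(E)+\delta$ for all events $E$ is
$$\delta_k(\varepsilon)=\sum_t\max\{P^{\otimes k}(t)-\alpha Q^{\otimes k}(t),0\}.$$
This is the quantity approximated by Algorithm 1 of Koskela et al. (2021). At $\varepsilon=0$ it is the total variation distance.

A bar denotes *reversal*, the exchange of $P$ and $Q$. The two-sided bound for the pair is $\delta_k^*=\max\{\delta_k,\bar\delta_k\}$. A tilde marks the objects belonging to a second pair $(\tilde P,\tilde Q)$, which may have a different number of outputs.

## 3 Privacy Loss Distribution

### 3.1 Definitions

An output $t$ with $P(t),Q(t)>0$ has *loss* $\log(P(t)/Q(t))$. The PLD $\omega$ assigns to each real $s$ the $P$-probability of loss $s$. As in Koskela et al. (2021), its total mass may be less than one. We call $\omega$ *finite* if its support is finite, and *symmetric* if $\omega=\bar\omega$. Put
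$$\nu(s)=e^{-s}\omega(s),\qquad \nu_k=\nu^{*k},\qquad \varphi(z)=\sum_s\nu(s)e^{zs}.$$
Then $\varphi(0),\varphi(1)\le1$ and $\bar\varphi(z)=\varphi(1-z)$. Moreover,
$$b_k:=1-\delta_k(\varepsilon)=\sum_s\nu_k(s)\min\{e^s,\alpha\}.\tag{3.1}$$

**Definition 1.** A finite PLD is *regular* if $\sum_s s\,\omega(s)>0$ and $\sum_s s\,\bar\omega(s)>0$.

If $P\ne Q$ have equal supports, these sums are KL divergences, so the PLD is regular. Regularity is equivalent to $\varphi'(0)<0<\varphi'(1)$. Hence a regular PLD has losses of both signs, and the strictly convex function $\varphi$ has its minimum at some $z_0\in(0,1)$.

### 3.2 Uniqueness from the Composition Curve

**Theorem 2.** *Let $\omega$ and $\tilde\omega$ be regular finite PLDs. Suppose that $\delta_k(\varepsilon)=\tilde\delta_k(\varepsilon)$ for one $\varepsilon\ge0$ and all sufficiently large $k$. Then $\tilde\omega=\omega$, or else $\varepsilon=0$ and $\tilde\omega=\bar\omega$.*

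The exception is necessary because total variation distance is symmetric. For $\varepsilon>0$, agreement along one composition curve thus forces agreement at every other $\varepsilon$ and every $k$.

**Corollary 3.** *The conclusion holds for any two pairs of finitely supported distributions with equal supports within each pair. Among such pairs, the numbers $d_{\mathrm{TV}}(P^{\otimes k},Q^{\otimes k})$ for large $k$ determine the PLD up to reversal.*

### 3.3 The Two-Sided Bound

Call a regular finite PLD *generic* if $z_0\ne\frac12$ and its losses lie in no arithmetic progression.

**Corollary 4.** *Let $\omega,\tilde\omega$ be regular and finite, with $\delta^*_k(\varepsilon)=\tilde\delta^*_k(\varepsilon)$ for all large $k$. Then $\tilde\omega\in\{\omega,\bar\omega\}$ in each of the following cases:*

1. *$\varepsilon=0$;*
2. *both PLDs lie on grids, in the sense of Section 4;*
3. *each PLD is symmetric or generic.*

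## 4 Distributions on a Grid

A PLD *lies on a grid* if its support is contained in $h\mathbb Z$ for some $h>0$. The two PLDs may use different grids. In this case a weaker hypothesis suffices.

**Theorem 5.** *If $\omega$ and $\tilde\omega$ are regular, finite and lie on grids, the conclusion of Theorem 2 holds whenever $\delta_k(\varepsilon)=\tilde\delta_k(\varepsilon)$ for infinitely many $k$.*

The proof writes (3.1) as a contour integral of powers of a Laurent polynomial $F$. The asymptotic expansion in $k$ gives an algebraic identity between the real roots of $F(x)=w$ and those of $\tilde F(x)=w$. The kernel $\min\{e^s,\alpha\}$ contributes two poles, and their residues detect when a Galois automorphism fixes a real root. This forces a root of the second equation to be a rational function of a root of the first.

## 5 Distributions off the Grid

### 5.1 Reduction Modulo Primes

An *end* $f$ consists of one of the two PLDs together with its largest or its smallest loss $s_f$. There are four ends. In formulas involving $f$, the symbols $\nu$ and $\varphi$ refer to its PLD. For $c\in\{0,1\}$ and $y\in\mathbb R$, define
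$$T_{f,c}(k,y)=\sum_{s:\ (s-\varepsilon)/s_f>y}e^{cs}\nu_k(s).\tag{5.1}$$
This is the probability of a finite total loss beyond $\varepsilon+ys_f$. It is taken under $Q$ if $c=0$ and under $P$ if $c=1$.

**Lemma 6.** *Assume the hypotheses of Theorem 2, and suppose that at least one PLD lies on no grid. Then there is a non-empty set $A$ of ends such that:*

1. *every end in $A$ belongs to a PLD that lies on no grid;*
2. *if $\varepsilon=0$, then $A$ does not contain both ends of a symmetric PLD;*
3. *for every real $y$, the $2|A|$ sequences $(T_{f,c}(k,y))_{k\ge0}$, with $f\in A$ and $c\in\{0,1\}$, are linearly dependent over $\mathbb R$.*

The starting point is the Frobenius identity behind Lucas's congruence. Over a finite field with $N$ elements, $N$ compositions act as one composition with every loss multiplied by $N$. These stretched losses displace the threshold $\varepsilon$. Equidistribution of prime powers then lets us control the displacement.

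### 5.2 Tail Asymptotics

For $w>1$, let $z_f(w)$ be the solution of $\varphi(z)=w$ with the same sign as $s_f$. It is analytic in $w$. It exceeds $1$ if $s_f>0$, and it is negative if $s_f<0$. Letting $y\to\infty$ and applying the renewal theorem gives the following.

**Lemma 7.** *If a non-empty set $A$ has properties 1 and 3 of Lemma 6, there are distinct $f,g\in A$ and $c,c'\in\{0,1\}$ such that*
$$\frac{\varepsilon}{s_f}=\frac{\varepsilon}{s_g}\qquad\text{and}\qquad s_f\,(z_f(w)-c)=s_g\,(z_g(w)-c')\quad\text{for all }w>1.$$

Thus two moment generating functions agree up to an affine change of variable. Appendix C identifies this change of variable and completes the proof of Theorem 2.

## 6 Examples

### 6.1 The Exponential and Binomial Mechanisms

The exponential mechanism with finite scores on a finite set has equal supports, so Corollary 3 applies.

The binomial mechanism with $\mathrm{Bin}(n,\frac12)$ noise and shift $1$ has unequal supports. Its losses are $\log\frac{t}{n+1-t}$ for $1\le t\le n$. For $n\ge2$ its PLD is symmetric and has a non-zero loss, so it is regular. For $n\ge4$ the losses $\log n$ and $\log\frac{n-1}2$ are incommensurable, so this example requires Section 5.

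### 6.2 Infinitely Many Outputs

On $\{-1,0,1\}$ take $Q=\frac1{10}(4,5,1)$ and $P(n)=4^nQ(n)$. This is randomised response that abstains half of the time. On $\{-1,0,1,2,\dots\}$ take
$$\tilde Q(-1)=\tfrac35,\qquad \tilde Q(0)=\tfrac3{10},\qquad \tilde Q(n)=\tfrac15\,3^{-n}\quad(n\ge1),\qquad \tilde P(n)=2^n\tilde Q(n).$$
The first pair is $(\log4,0)$-DP, while the second has infinite Rényi divergence of order $2$. Nevertheless, their composition curves coincide for every $\varepsilon\in[0,\log2]$.

To see this, suppose that output $n$ has loss $n\log r$ and that $1\le\alpha\le r$. Summing two geometric series in (3.1) gives
$$b_k=\frac1{2\pi i}\oint\Big(\sum_nQ(n)u^{-n}\Big)^k\Big(\frac1{u-1/r}+\frac\alpha{1-u}\Big)du$$
over a circle with $1/r<|u|<1$. The substitution $u=(3v-1)/2$ turns $\frac1{10}(4u+5+u^{-1})$ into
$$\tfrac35v+\tfrac3{10}+\tfrac1{5(3v-1)}=\sum_n\tilde Q(n)v^{-n}.$$
It also turns the remaining differential for $r=4$ into the one for $r=2$. The image of $|v|=\frac34$ encloses $0$ and $\frac14$ but not $1$, so the two integrals agree.

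### 6.3 The Remaining Hypotheses

No finite range of $k$ suffices, even with three outputs. Take
$$P=\tilde P=(1-2\tau,\tau,\tau),\qquad Q=(1-6\tau,3\tau,3\tau),\qquad \tilde Q=(1-6\tau,2\tau,4\tau).$$
Whenever $k\log\frac{1-2\tau}{1-6\tau}<\log2$, only repetitions of the first output have positive total loss. The two curves agree on this range, which becomes arbitrarily long as $\tau\to0$.

Regularity cannot simply be omitted either. For $P=(\frac12,\frac12,0)$ and $Q=(0,q,1-q)$ we have $\delta_k(\varepsilon)=1-2^{-k}$ for every $q\ge\frac12$.

## 7 Conclusions

Among regular finite PLDs, the composition curve at a single $\varepsilon>0$ determines every $(\varepsilon,\delta)$-guarantee of the pair. The result concerns exact values. We do not give a stable procedure for recovering the PLD from numerical output. We also leave open whether the two-sided curve $\delta_k^*$ determines the PLD up to reversal outside the cases of Corollary 4.

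## A Proof of Theorem 5

### A.1 Integral Representation

Let $H>0$ generate the group spanned by the differences of the losses of $\omega$, and define $\tilde H$ likewise. Choose $d\ge1$ such that $\nu_d$ is supported on $H\mathbb Z$ and $\tilde\nu_d$ on $\tilde H\mathbb Z$. Choose $j\ge0$ such that $b_{j+dm}=\tilde b_{j+dm}$ for infinitely many $m$. Put $r=e^H$ and
$$F(x)=\sum_n\nu_d(nH)x^n,\qquad\text{so that}\qquad F(e^{Hz})=\varphi(z)^d.$$
The Laurent polynomial $F$ has exponents of both signs, and their differences have greatest common divisor $1$. On $(0,\infty)$ it has its minimum $\varrho$ at $x_0=e^{Hz_0}\in(1,r)$. For $w>\varrho$, let $x_-(w)<x_0<x_+(w)$ be the positive solutions of $F(x)=w$. With $w_0=\varphi(0)^d$ and $w_1=\varphi(1)^d$, we have $x_-(w_0)=1$ and $x_+(w_1)=r$.

Define
$$G(t)=\sum_s\nu_j(s)\min\{e^{s+t},\alpha\},\qquad K(x)=\sum_{n\in\mathbb Z}G(nH)x^{-n-1}\quad(1<|x|<r).$$
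We have $G(t)=\alpha\varphi(0)^j$ for large $t$, and $G(t)=e^t\varphi(1)^j$ for large $-t$. Hence $K$ is rational. Its only poles in $\mathbb C\setminus\{0\}$ are simple poles at $1$ and $r$, with residues $\alpha w_0^{j/d}$ and $-w_1^{j/d}$. By (3.1),
$$b_{j+dm}=\frac1{2\pi i}\oint_{|x|=x_0}F(x)^mK(x)\,dx.$$

### A.2 The Saddle Point

On the contour, $|F|<\varrho$ except at $x_0$. Choose the local coordinate $u$ with $x(0)=x_0$, $x'(0)>0$ and $F(x(u))=\varrho e^{u^2}$. Write $K(x(u))x'(u)=\sum_n\kappa_nu^n$, and note that $\kappa_0>0$. Laplace's method along the imaginary $u$-axis gives the full asymptotic expansion
$$b_{j+dm}\sim\frac{\varrho^m}{2\pi}\sum_{n\ge0}(-1)^n\,\Gamma(n+\tfrac12)\,\kappa_{2n}\,m^{-n-1/2}.$$
Equality for infinitely many $m$ therefore gives $\varrho=\tilde\varrho$ and $\kappa_{2n}=\tilde\kappa_{2n}$ for all $n$. Set
$$V(w)=\frac{K(x_+)}{F'(x_+)}-\frac{K(x_-)}{F'(x_-)}.$$
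For $w=\varrho e^{u^2}$ with small $u>0$, we have $V\,dw=2\sum_n\kappa_{2n}u^{2n}\,du$. By meromorphic continuation,
$$V=\tilde V\quad\text{on }(\varrho,\infty).\tag{A.1}$$

The poles of $w^{-j/d}V(w)$ on this interval are $w_1$ and $w_0$. Their residues are $-1$ and $-\alpha$, which add if the points coincide. If $\alpha>1$, it follows that $\tilde w_0=w_0$ and $\tilde w_1=w_1$. If $\alpha=1$, the same holds after possibly reversing $\tilde\omega$, which leaves $\tilde b_k$ unchanged.

### A.3 Residues and the Galois Group

Work in the algebraically closed field of convergent Puiseux series in $w-w_1$. The roots of $F(x)=w$ and $\tilde F(x)=w$ generate a finite Galois extension of $\mathbb C(w)$. They include the germs of $x_\pm$ and $\tilde x_\pm$. Every root has a finite non-zero limit at $w_1$, since $F$ and $\tilde F$ have poles at $0$ and $\infty$.

For a root $x$ of $F(x)=w$, put
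$$\operatorname{res}(x)=w_1^{-j/d}\lim_{w\to w_1}(w-w_1)\frac{K(x)}{F'(x)}.$$
Here $1/F'(x)=dx/dw$, and $(w-w_1)\,dx/dw\to0$. So the limit vanishes unless $x(w_1)\in\{1,r\}$. Since $F'(1)$ and $F'(r)$ are non-zero, at most one root passes through each of these points. Therefore
$$\operatorname{res}(x)=\begin{cases}-1,&x=x_+,\\ \alpha,&x=x_-\text{ and }w_0=w_1,\\0,&\text{otherwise.}\end{cases}$$
The same description holds for the second PLD. Applying an automorphism $\sigma$ to (A.1) gives
$$\operatorname{res}(\sigma x_+)-\operatorname{res}(\sigma x_-)=\widetilde{\operatorname{res}}(\sigma\tilde x_+)-\widetilde{\operatorname{res}}(\sigma\tilde x_-).$$

Suppose that $\sigma$ fixes $x_+$ but moves $\tilde x_+$. The left side is $-1$ or $-1-\alpha$. The right side can be negative only if $w_0=w_1$ and $\sigma$ fixes $\tilde x_-$, and then it equals $-\alpha$. This forces $\alpha=1$.

Thus the stabiliser of $x_+$ fixes $\tilde x_+$, unless $\alpha=1$ and $w_0=w_1$. In that case it is contained in the union of the stabilisers of $\tilde x_+$ and $\tilde x_-$. No group is a union of two proper subgroups, so it fixes one of these two roots. If it fixes $\tilde x_-$, we reverse $\tilde\omega$. This replaces $\tilde x_+$ by $\tilde r/\tilde x_-$ and preserves $\tilde w_0=\tilde w_1$.

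In every case we now have $\tilde x_+\in\mathbb C(w,x_+)=\mathbb C(x_+)$. Write $\tilde x_+=\Lambda(x_+)$ with $\Lambda$ rational, so that $F=\tilde F\circ\Lambda$. Comparing poles gives $\Lambda^{-1}\{0,\infty\}=\{0,\infty\}$, and hence $\Lambda(x)=\lambda x^n$.

The integer $n$ divides every exponent of $F$, so $n=\pm1$. Both $x_+$ and $\tilde x_+$ are positive and increasing, so $n=1$ and $\lambda>0$. It follows that $\tilde x_-=\lambda x_-$ as well. Evaluation at $w_0$ gives $\lambda=1$, and evaluation at $w_1$ gives $\tilde r=r$. Hence $\tilde\varphi^{\,d}=\varphi^d$ on $\mathbb R$, and $\tilde\omega=\omega$. Reversals were used only when $\varepsilon=0$. ∎

## B Proofs for the Results of Section 5

### B.1 Auxiliary Results

**Reduction.** *For every finitely generated subring $R\subset\mathbb R$ there is $n_0\ge2$ such that, for every large prime $\ell$, there is a unital homomorphism $R\to\mathbb F_{\ell^{n_0}}$.*

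Indeed, by the Nullstellensatz, a quotient of $R\otimes\mathbb Q$ by a maximal ideal is a number field, say of degree $d$. The images of the generators of $R$ are integral outside finitely many primes. Reduce modulo a prime above $\ell$ and take $n_0=2\cdot d!$.

**Equidistribution** (Rhin, 1973; see Bergelson et al., 2013, Theorem 2.1). *A real polynomial with an irrational non-constant coefficient is equidistributed modulo $1$ along the primes.* By Weyl's criterion, for irrational $\theta$ the vector $(\theta\ell,\theta\ell^2,\dots,\theta\ell^n)$ is therefore equidistributed in $(\mathbb R/\mathbb Z)^n$ as $\ell$ runs over the primes.

**Renewal theorem** (Feller, 1971, XI.9). *Let $\pi$ be a probability distribution on $\mathbb R$ with finite mean $\mu>0$, supported on no set $h\mathbb Z$. Put $U=\sum_{k\ge0}\pi^{*k}$. For every bounded interval $I$, the quantity $U(t+I)$ is bounded in $t$ and tends to $|I|/\mu$ as $t\to\infty$.* Approximation by step functions then gives, for $\lambda>0$,
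$$\int_{(t,\infty)}e^{-\lambda(s-t)}\,U(ds)\longrightarrow\frac1{\mu\lambda}\qquad(t\to\infty).\tag{B.1}$$

### B.2 Proof of Lemma 6

**Step 1: an irrational threshold.** Let $a\ge1$, and let $x\ne0$ lie in the support of $\nu_a$ or $\tilde\nu_a$. Let $f(x)$ be the end of the same PLD whose sign is opposite to that of $x$. Call $\theta_x=-x/s_{f(x)}>0$ the *threshold* of $x$.

For each end $f$, the ratios $s/s_f$ over all losses $s$ generate a finitely generated group. The rational elements of this group form a cyclic group. Hence there is $\theta_0>0$, independent of $a$, such that every threshold below $\theta_0$ is irrational.

A regular PLD that lies on no grid has a positive and a negative loss with irrational ratio. By Dirichlet's approximation theorem, sums of these losses take non-zero values arbitrarily close to $0$. We may therefore fix $a$ such that the least threshold $\theta$, taken over both PLDs, is irrational.

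Let $A_0$ be the set of ends attaining $\theta$. Each $f\in A_0$ attains it at the single point $x=-\theta s_f$. Since $\theta$ is irrational, the PLD of such an end lies on no grid.

**Step 2: a congruence.** Let $R\subset\mathbb R$ be any finitely generated ring containing $\alpha$ and the numbers $\nu(s)$ and $e^{\pm s}$ for all losses of both PLDs. Take a reduction $R\to\mathbb F_{\ell^{n_0}}$, and write $\equiv$ for equality of images. Let $N$ be a power of $\ell^{n_0}$, so that $v^N\equiv v$ for all $v\in R$.

By the Frobenius identity in the group algebra, $\nu_{aN}$ is congruent to the measure with mass $\nu_a(x)$ at $Nx$. Hence, for $m\ge0$,
$$b_{aN+m}\equiv\sum_{x,s}\nu_a(x)\nu_m(s)\min\{e^{Nx+s},\alpha\}.$$
Since $e^{Nx}\equiv e^x$, we have
$$\min\{e^{Nx+s},\alpha\}\equiv\begin{cases}e^{x+s}-(e^{x+s}-\alpha)\,\mathbf 1[Nx+s>\varepsilon],&x<0,\\ \alpha+(e^{x+s}-\alpha)\,\mathbf 1[Nx+s<\varepsilon],&x>0.\end{cases}$$
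Both indicator conditions say that $(s-\varepsilon)/s_{f(x)}>N\theta_x$. Therefore
$$b_{aN+m}\equiv B_m+\sum_{x\ne0}\operatorname{sgn}(x)\,\nu_a(x)\Big[e^xT_{f(x),1}(m,N\theta_x)-\alpha T_{f(x),0}(m,N\theta_x)\Big],\tag{B.2}$$
where
$$B_m=\varphi(1)^m\sum_{x<0}e^x\nu_a(x)+\alpha\varphi(0)^m\sum_{x>0}\nu_a(x)+\nu_a(0)b_m.$$
The same formula holds for the second PLD. Every loss satisfies $s/s_f\le1$, so
$$T_{f,c}(m,y)=0\quad\text{for }y\ge m-\varepsilon/s_f.\tag{B.3}$$

We claim that $B_m=\tilde B_m$ as real numbers for every $m$. Otherwise, adjoin $(B_m-\tilde B_m)^{-1}$ to $R$, choose a reduction, and take $N$ large. Then $b_{aN+m}=\tilde b_{aN+m}$ by hypothesis, and all tail terms vanish by (B.3). This gives $B_m\equiv\tilde B_m$, although the difference is a unit.

Now subtract the two versions of (B.2). Fix a constant $C$. If $0\le m\le\theta N+C$ and $N$ exceeds a bound independent of $R$ and $\ell$, then (B.3) removes every threshold other than $\theta$. We obtain
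$$\sum_{f,c}u_{f,c}\,T_{f,c}(m,\theta N)\equiv0,\tag{B.4}$$
where $f$ runs over $A_0$ and the $u_{f,c}$ are fixed non-zero real numbers.

Suppose that $\varepsilon=0$ and that $A_0$ contains both ends of a symmetric PLD. Symmetry gives $\nu_k(-s)=e^s\nu_k(s)$, so the terms of (B.2) at $x$ and $-x$ are equal. We then delete one of these ends and double the coefficients of the other. Call the resulting set $A$. It has properties 1 and 2, and (B.4) holds with $f$ running over $A$.

**Step 3: a determinant.** Put $q_{f,c}=e^{cs_f}\nu(s_f)$ and
$$\psi_{f,c}(X)=q_{f,c}^{-1}\sum_se^{cs}\nu(s)X^{1-s/s_f}.$$
This is $1$ plus finitely many terms with positive real exponents. Define
$$\Pi_{f,c}(\beta;t)=\sum_{n\ge0}\binom\beta n\sum_{v<t-\varepsilon/s_f}[X^v]\,(\psi_{f,c}-1)^n.$$
Only finitely many terms have exponent below any given bound. So $\Pi_{f,c}(\cdot\,;t)$ is a polynomial, and it does not change when $t$ is decreased slightly. By the binomial theorem,
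$$T_{f,c}(k,y)=q_{f,c}^k\,\Pi_{f,c}(k;k-y).\tag{B.5}$$

Suppose that property 3 fails at $y=y_*$. Then there are $k_1,\dots,k_{2|A|}\ge0$ for which the square matrix $[T_{f,c}(k_p,y_*)]$ is non-singular. Consider the polynomial matrix
$$W(\beta)=\Big[q_{f,c}^{k_p}\,\Pi_{f,c}(\beta+k_p;\,k_p-y_*)\Big]_{p,\,(f,c)}.$$
Its determinant $\Delta(\beta)$ satisfies $\Delta(0)\ne0$. Let $D$ be the degree of $\Delta$. Choose $\eta>0$ such that $W$ is unchanged when $y_*$ is replaced by any $y\in(y_*,y_*+\eta)$.

Enlarge $R$ to contain the coefficients of the entries of $W$, and to make $\Delta(0)$, all $q_{f,c}$ and all $u_{f,c}$ units. Take $n_0\ge2$ for this ring. The exponents $in_0-1$ and $in_0$, for $1\le i\le D+1$, are distinct and positive. By equidistribution, there are arbitrarily large primes $\ell$ such that, for each such $i$:

- $\theta\ell^{in_0}=\beta_i+y_i$ with $\beta_i\in\mathbb Z$ and $y_i\in(y_*,y_*+\eta)$;
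- $\theta\ell^{in_0-1}$ lies within $\frac1{4(D+1)}$ of $\frac i{D+1}$ modulo $1$.

Since $\beta_i/\ell=\theta\ell^{in_0-1}-y_i/\ell$, the integers $\beta_i$ are distinct modulo $\ell$ once $\ell$ is large.

Fix such an $\ell$ and one reduction $R\to\mathbb F_{\ell^{n_0}}$. Apply (B.4) with $N=\ell^{in_0}$ and $m=\beta_i+k_p$. By (B.5),
$$T_{f,c}(m,\theta N)=q_{f,c}^{\beta_i}\,W(\beta_i)_{p,(f,c)}.$$
So the reduction of $W(\beta_i)$ annihilates the non-zero vector $(u_{f,c}q_{f,c}^{\beta_i})$, and $\Delta(\beta_i)\equiv0$. The reduction of $\Delta$ has $D+1$ distinct roots and must vanish identically. This is impossible because $\Delta(0)$ is a unit. ∎

### B.3 Proof of Lemma 7

Fix $f\in A$ and $w>1$, and put $z=z_f(w)$. The distribution $\pi(s)=e^{zs}\nu(s)/w$ lies on no grid. Its mean is $1/(wz_f'(w))$, which has the sign of $s_f$. Also $w^{-k}\nu_k(s)=e^{-zs}\pi^{*k}(s)$.

Apply (B.1) at the point $\varepsilon+ys_f$, after a reflection if $s_f<0$. With $L_{f,c}(w)=s_f(z_f(w)-c)$, we get, as $y\to\infty$,
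$$\sum_{k\ge0}w^{-k}T_{f,c}(k,y)=e^{-yL_{f,c}(w)}\big(h_{f,c}(w)+o(1)\big),\qquad h_{f,c}=\frac{wL_{f,c}'}{L_{f,c}}\,e^{-(\varepsilon/s_f)L_{f,c}}.\tag{B.6}$$

Put two indices $(f,c)$ in the same class if their functions $L_{f,c}$ differ by a constant. In a class $\mathcal C$, write $L_{f,c}=L_{\mathcal C}-d_{f,c}$. Up to a non-zero constant,
$$h_{f,c}=wL_{\mathcal C}'\cdot\frac{e^{-(\varepsilon/s_f)L_{\mathcal C}}}{L_{\mathcal C}-d_{f,c}}.$$

Suppose that the lemma is false. Since $d_{f,0}\ne d_{f,1}$, the pairs $(\varepsilon/s_f,d_{f,c})$ are then distinct within each class. The functions $\lambda\mapsto e^{-\gamma\lambda}/(\lambda-d)$ for distinct pairs $(\gamma,d)$ are linearly independent, because distinct exponentials are independent over the rational functions. As $L_{\mathcal C}$ is strictly increasing, the $h_{f,c}$ are linearly independent within each class.

Take a non-trivial relation from property 3 at each $y=n\in\mathbb N$, and absorb the factors $e^{nd_{f,c}}$ into its coefficients. By (B.6), for every fixed $w>1$,
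$$\sum_{\mathcal C}e^{-nL_{\mathcal C}(w)}\sum_{(f,c)\in\mathcal C}v_{f,c}(n)\big(h_{f,c}(w)+o(1)\big)=0.\tag{B.7}$$
The coefficients $v_{f,c}(n)$ do not depend on $w$. Let $m_{\mathcal C}(n)$ be their largest absolute value in the class $\mathcal C$, and normalise so that $\max_{\mathcal C}m_{\mathcal C}(n)=1$.

Pass to a subsequence on which $n^{-1}\log m_{\mathcal C}(n)\to\gamma_{\mathcal C}\in[-\infty,0]$ for every class. At least one of these limits is $0$. For each class with finite $\gamma_{\mathcal C}$, we may also assume that its coefficient vector divided by $m_{\mathcal C}(n)$ converges. The corresponding limiting combination $H_{\mathcal C}$ of the $h_{f,c}$ is an analytic function that is not identically zero.

For distinct classes, $L_{\mathcal C}-L_{\mathcal C'}$ is analytic and non-constant. We can thus choose $w$ such that, among the classes with finite $\gamma_{\mathcal C}$, all $H_{\mathcal C}(w)$ are non-zero and all $\gamma_{\mathcal C}-L_{\mathcal C}(w)$ are distinct. The class with the largest of these values dominates (B.7) exponentially, which is a contradiction. ∎

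## C Proofs for the Results of Section 3

### C.1 Proof of Theorem 2

If both PLDs lie on grids, apply Theorem 5. Otherwise, take $f,g,c,c'$ from Lemmas 6 and 7.

*The case $\varepsilon>0$.* Here $s_f=s_g$. The two ends of one PLD have opposite signs, so we may assume that $f$ belongs to $\omega$ and $g$ to $\tilde\omega$. Lemma 7 gives $\tilde\varphi(z+c'-c)=\varphi(z)$ on a half-line, and hence everywhere. Both minimisers lie in $(0,1)$, so $c=c'$. Thus $\tilde\omega=\omega$.

*The case $\varepsilon=0$.* Reversal preserves $b_k$. It replaces $(s_f,z_f,c)$ by $(-s_f,1-z_f,1-c)$ and so preserves $s_f(z_f-c)$. Let $\omega^1$ and $\omega^2$ be the PLDs of $f$ and $g$, each reversed if its end is negative, and relabel $c,c'$ accordingly. With $\kappa=|s_f/s_g|$, Lemma 7 gives
$$\varphi^2(c'+\kappa z)=\varphi^1(c+z)\quad\text{for all }z.$$
The minimising $z$ on the right is positive if $c=0$ and negative if $c=1$. The same holds on the left with $c'$, so $c=c'$.

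Consequently, the measure $e^{cs}\nu^2(s)$ is the image of $e^{cs}\nu^1(s)$ under $s\mapsto s/\kappa$. By (3.1),
$$b_k^2=\sum_se^{cs}\nu_k^1(s)\min\{1,e^{(1-2c)s/\kappa}\}.$$
The right side is strictly increasing in $\kappa$, because $\nu^1_k$ has atoms of both signs. It equals $b_k^1$ at $\kappa=1$. Since $b_k^1=b_k^2$ for large $k$, we get $\kappa=1$ and $\omega^1=\omega^2$.

If $f$ and $g$ belonged to the same PLD, that PLD would be symmetric, contrary to property 2 of Lemma 6. They therefore belong to different PLDs, and $\tilde\omega\in\{\omega,\bar\omega\}$. ∎

### C.2 Proof of Corollary 3

If $P=Q$, then $\delta_k(\varepsilon)=0$ for all $k$. Otherwise the PLD is regular and $b_k\le\sqrt\alpha\,\varphi(\frac12)^k\to0$, so $\delta_k(\varepsilon)\to1$. Hence either both PLDs are the unit mass at $0$, or Theorem 2 applies. ∎

### C.3 Proof of Corollary 4

If $\varepsilon=0$, then $\delta^*_k=\delta_k$ and Theorem 2 applies. If both PLDs lie on grids, one of the four choices of directions gives equality for infinitely many $k$, and Theorem 5 applies.

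In the third case we may assume $\varepsilon>0$. By Theorem 2, it suffices to show that for each PLD a single direction attains the maximum for all large $k$. This is clear for a symmetric PLD.

For a generic PLD, the distribution $\pi(s)=e^{z_0s}\nu(s)/\varphi(z_0)$ has mean zero and lies in no arithmetic progression. By the local limit theorem of Stone (1965), for every bounded interval $I$ the quantity $\sqrt k\,\pi^{*k}(I)$ converges to a fixed positive multiple of $|I|$. It is also bounded uniformly over $k$ and over translates of $I$. Therefore
$$\frac{b_k}{\bar b_k}\longrightarrow\frac{\int e^{-z_0s}\min\{e^s,\alpha\}\,ds}{\int e^{-z_0s}\min\{\alpha e^s,1\}\,ds}=\alpha^{1-2z_0}\ne1.$$
So one direction is eventually the larger. ∎
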